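\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\err}{err}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vopt}{\mathcal V^{\star}}
\newcommand{\earg}{\eta_{\mathrm{arg}}}
\newcommand{\edec}{\eta_{\mathrm{dec}}}

\title{Argmax Wastes the Noise Tolerance of the Structured SVM:\\
Sharp Thresholds and a Minimax-Optimal Decoder}
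\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structured support vector machine can be inconsistent because its optimal scores do not determine the Bayes output, or because argmax fails to extract that output from them.
We measure the gap between these two failures.
Let the loss be a sum of $n\ge3$ coordinate metrics, and let the scores include all pairwise interactions.
Suppose that each coordinate of the label differs from the Bayes output with probability at most $\eta$, with arbitrary dependence between coordinates.
Argmax is then Fisher consistent exactly when $\eta<1/n$.
The threshold for the best decoder is $1/(\sqrt{2n}+O(1))$, uniformly over all alphabets and coordinate metrics.
For the binary Hamming loss with unrestricted scores, it is exactly $1/k$ when $n=1+\lfloor k/2\rfloor(k-1)$.
At a fixed noise level $\eta\le1/4$, the worst-case excess Hamming risk per coordinate tends to $\eta$ under argmax and to $2\eta^2/(1-2\eta)$ under the best randomized decoder.
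An explicit decoder attains the second value without any change to training.
\end{abstract}

\section{Introduction}

Given a task loss $L$ on a finite output space $\Y$, the structured support vector machine (SSVM) \citep{taskar,tsochantaridis} learns scores $v\in\R^{\Y}$ by minimizing
\begin{equation}
  S_M(v,y)=\max_{w\in\Y}\bigl\{L(y,w)+v_w-v_y\bigr\},
  \label{eq:ssvm}
\end{equation}
and it normally predicts an output of largest score.
This procedure is Fisher consistent for very few losses \citep{liu,nowak22}.
For a general metric loss, the known guarantee is the dominant-label condition: argmax is correct if one entire output has probability greater than $1/2$ \citep[Proposition~2.3]{nowak22}.

Fei and Luo \citep{feiluo} showed that the decoder can be the only source of failure.
On a branching tree, the optimal scores always determine a Bayes output, yet argmax can miss it.
They also gave an argmax counterexample on the Hamming cube $\{0,1\}^3$, in which every bit differs from the Bayes output with probability $5/11$.
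These examples suggest a quantitative question.
\emph{How much noise per coordinate can the SSVM tolerate, and how much of that tolerance is lost by decoding with argmax?}

We answer this question for every loss that is a sum of $n$ coordinate metrics.
If each coordinate is wrong with probability at most $\eta$, the dominant-label condition covers $\eta<1/(2n)$.
We find that argmax goes only a factor of two further, whereas the scores themselves identify the Bayes output until $\eta$ is about $1/\sqrt{2n}$.

We prove the following results.
\begin{enumerate}[leftmargin=2.2em]
  \item Argmax is consistent at noise level $\eta$ if and only if $\eta<1/n$ (Theorem~\ref{thm:argmax}).
  \item The threshold $\edec$ of the best decoder satisfies $\sqrt{2n}-\frac52<1/\edec\le\sqrt{2n}+2$ (Corollary~\ref{cor:threshold}).
  The obstruction comes from a round-robin tournament.
  \item For the binary Hamming loss with unrestricted scores, this obstruction is exactly optimal in the infinite sequence of dimensions $n=3,7,9,16,19,\dots$ (Theorem~\ref{thm:exact}).
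  With unrestricted scores, neither threshold changes if full support is required (Proposition~\ref{prop:interior}).
  \item For the binary Hamming loss and every fixed $\eta<1/2$, we find the limiting worst-case excess risk of argmax and of the best decoder (Theorem~\ref{thm:curve}).
  An explicit decoder attains the optimum and has a regret bound for arbitrary scores (Theorem~\ref{thm:decoder}).
  At $5\%$ noise, it lowers the worst-case excess error per bit from $5\%$ to less than $0.56\%$.
\end{enumerate}

Items 1, 2 and 4 hold for unrestricted scores, for fully connected pairwise models, and for every linear score space between the two.
Every counterexample is certified by an explicit self-coupling.

\paragraph{Related work.}
The dominant-label condition originates with \citet{liu} for the zero--one loss.
Consistency can be restored by changing the surrogate \citep{nowak20} or by aggregating several labels for each input \citep{chengduchi}.
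Here the surrogate and the data are left unchanged.
Embedding theory constructs a calibrated link when a polyhedral surrogate embeds the task loss \citep{finocchiaro}.
It does not apply to our losses, for which no link is consistent on the whole simplex.
Our noise assumption is the coordinate-wise form of the bounded-noise condition of \citet{massart}.

We take the self-coupling dual from \citet{nowak22}, and the tripod and the use of Hall's condition from \citet{feiluo}.
The exchange inequality in Theorem~\ref{thm:positive} is the two-point cyclical monotonicity of optimal transport, and the polyhedron in Section~\ref{sec:exact} is the one that defines the tight span \citep{dress}.
The optimization problem inside our decoder is SparseMAP inference \citep{niculae}.
Lemma~\ref{lem:brier}, which links it to the SSVM, is closely related to the sharpened Fenchel--Young inequality of \citet{carlier}.
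We know of no earlier determination of the best decoder's noise threshold or of its excess risk as a function of the noise level.

\section{Setting and coupling certificates}

Let $n\ge3$ and $\Y=\Y_1\times\dots\times\Y_n$, where each alphabet is finite and has at least two letters.
The loss is
\[
  L(x,y)=\sum_{i=1}^nL_i(x_i,y_i),
\]
where each $L_i$ is a metric.
Scores range over a linear space $\V\subseteq\R^{\Y}$ that contains every function of at most two coordinates.
They are \emph{unrestricted} if $\V=\R^{\Y}$, which is the setting of \citep{nowak22,feiluo}.
For a distribution $q$ on $\Y$, put
\[
  \ell_q(z)=\sum_xq_xL(z,x),\qquad
  R_q(v)=\sum_xq_xS_M(v,x),\qquad
  \Vopt(q)=\argmin_{v\in\V}R_q(v).
\]
The minimum, denoted $H(q)$, is attained because $R_q$ is polyhedral and nonnegative.
The score $-L(y,\cdot)$ belongs to $\V$, and its loss at $x$ is at most $2L(y,x)$ by the triangle inequality.
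Hence
\begin{equation}
  H(q)\le2\ell_q(y)\qquad\text{for every }y\in\Y.
  \label{eq:embedded}
\end{equation}

\subsection{Noise tolerance}

For $0\le\eta<1/2$, let
\[
  \Q_\eta(y)=\bigl\{q:\ \Pr\nolimits_{Y\sim q}(Y_i\ne y_i)\le\eta\text{ for all }i\bigr\}.
\]
We call $y$ the \emph{center} of these distributions.
No independence is assumed.
The difference $L_i(z_i,Y_i)-L_i(y_i,Y_i)$ equals $L_i(z_i,y_i)$ when $Y_i=y_i$, and is always at least $-L_i(z_i,y_i)$.
Therefore
\begin{equation}
  \ell_q(z)-\ell_q(y)\ge(1-2\eta)L(z,y)\qquad(q\in\Q_\eta(y)),
  \label{eq:center}
\end{equation}
so the center is the unique Bayes output.

A decoder $\psi:\V\to\Y$ \emph{tolerates} $\eta$ if, for every $y$,
\[
  q\in\Q_\eta(y),\quad v\in\Vopt(q)\quad\Longrightarrow\quad\psi(v)=y.
\]
For argmax we require $\argmax v=\{y\}$.
In our counterexamples the center is not a maximizer at all, so tie-breaking plays no role.
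Let $\earg$ be the supremum of the levels tolerated by argmax, and let $\edec$ be the supremum of the levels tolerated by some decoder.
Some decoder tolerates $\eta$ if and only if there is no \emph{collision} at level $\eta$, meaning a score that is optimal for both some $q\in\Q_\eta(y)$ and some $q'\in\Q_\eta(y')$ with $y\ne y'$.

\subsection{Dual couplings and finite certificates}

Call a pair $(U,W)$ of random outputs \emph{admissible} for $q$ if $U\sim q$ and $\E v_W=\E v_U$ for all $v\in\V$.
In an admissible pair, $W_i$ and $U_i$ have the same law for each $i$.
Every self-coupling of $q$ is admissible.

\begin{proposition}[Coupling dual]
\label{prop:dual}
The value $H(q)$ is the maximum of $\E L(U,W)$ over admissible pairs.
For every maximizing pair and every $v\in\Vopt(q)$,
\begin{equation}
  W\in\argmax_w\{L(U,w)+v_w\}\qquad\text{almost surely}.
  \label{eq:cs}
\end{equation}
\end{proposition}

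\begin{proof}
The risk $R_q(v)$ is the maximum of $\E[L(U,W)+v_W-v_U]$ over all pairs with $U\sim q$.
Linear-programming duality lets us exchange this maximum with the minimum over $\V$.
The inner infimum is then $\E L(U,W)$ for admissible pairs and $-\infty$ for all others.
For an optimal pair and an optimal score, the inequality $S_M(v,U)\ge L(U,W)+v_W-v_U$ holds with equality in expectation, and so almost surely.
\end{proof}

Our examples use two letters $0,1$ from each alphabet.
Put $r_i=L_i(0,1)$ and $r(A)=\sum_{i\in A}r_i$, and order the coordinates so that $r_1=\min_ir_i$.
We identify $A\subseteq[n]$ with its indicator vector, so that
\[
  L(A,B)=r(A)+r(B)-2r(A\cap B).
\]
Let $Z$ be a family of such sets.
A function $h:Z\to\R$ is \emph{feasible} if $h(A)+h(B)\ge L(A,B)$ for all $A,B\in Z$, including $A=B$.
A pair is \emph{tight} if equality holds.
A distribution on $Z$ is \emph{tight} if it has a self-coupling supported on tight pairs.
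A \emph{tag} of $A\in Z$ is a coordinate that lies in $A$ and in no other member of $Z$.

\begin{lemma}[Finite certificate]
\label{lem:certificate}
Let $h$ be feasible on $Z$.
Assume that the scores are unrestricted or that every nonempty member of $Z$ has a tag.
Then there is a single $v\in\V$ that is optimal for all tight distributions and satisfies $\argmax v=\argmin_Zh$.
Moreover, every self-coupling supported on tight pairs is optimal in Proposition~\ref{prop:dual}.
\end{lemma}

\begin{proof}
Suppose that $v\in\V$ equals $-h$ on $Z$ and is sufficiently negative elsewhere.
Then $\argmax v=\argmin_Zh$, and feasibility gives $S_M(v,A)\le2h(A)$ on $Z$.
For a self-coupling of $q$ supported on tight pairs,
\[
  R_q(v)\le\E[h(U)+h(W)]=\E L(U,W)\le H(q).
\]
Thus both the score and the coupling are optimal.

Such a score clearly exists in the unrestricted case.
In the tagged case, put $b_i(x)=\one[x_i=1]$.
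For nonempty $A\in Z$, choose a tag $\tau(A)$ and let $\lambda_A=b_{\tau(A)}$.
Set $\lambda_\varnothing=1-\sum_{A\ne\varnothing}\lambda_A$, whether or not $\varnothing\in Z$, and define
\[
  \Phi=\sum_i\one[x_i\notin\{0,1\}]
   +\sum_i\Bigl(b_i-\sum_{A\in Z:\,i\in A}\lambda_A\Bigr)^2
   +\lambda_\varnothing\bigl(\lambda_\varnothing-\one[\varnothing\in Z]\bigr).
\]
Every term is a nonnegative integer, and expanding the products shows that $\Phi\in\V$.
The last term vanishes exactly when a single tag equals one, or when no tag does and $\varnothing\in Z$.
The other terms then vanish exactly when $x$ is the corresponding member of $Z$.
So the zero set of $\Phi$ is $Z$, and $v=-\sum_{A\in Z}h(A)\lambda_A-M\Phi$ works for large $M$.
\end{proof}

Spare coordinates can always be used to \emph{add tags}.
Insert a fresh coordinate $\tau(A)$ into each nonempty $A\in Z$, and increase $h(A)$ by $r_{\tau(A)}$.
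This preserves feasibility and all tight pairs of distinct members.
Under $q$, the new coordinate equals one with probability $q_A$.

\section{The noise threshold of argmax}

The negative half of the next theorem is the tripod of \citet[Theorem~3.1]{feiluo} with $n$ legs.
The positive half shows that no example with less noise exists.

\begin{theorem}[Argmax threshold]
\label{thm:argmax}
Argmax tolerates $\eta$ if and only if $\eta<1/n$.
\end{theorem}

\begin{proof}
Let $Z$ consist of the $n$ singletons, with $h(\{i\})=r_i$.
Any two distinct members form a tight pair, so a cyclic shift shows that the uniform distribution is tight.
This distribution lies in $\Q_{1/n}(\varnothing)$, and each singleton has a tag.
Lemma~\ref{lem:certificate} gives an optimal score that is maximized only at singletons.

Now let $\eta<1/n$ and $q\in\Q_\eta(y)$.
Write $\err(x)=\{i:x_i\ne y_i\}$, and let $\beta$ be the probability of two or more errors.
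The expected number of errors is less than one, so $(1-q_y-\beta)+2\beta<1$, that is, $\beta<q_y$.
Choose $0<\delta<\min\{q_y-\beta,1-2\eta\}$, and let $\nu$ be $q$ with mass $\delta$ removed from $y$.

Join two outputs when their error sets are disjoint; in particular, $y$ is joined to every output, including itself.
Let $N(F)$ be the neighborhood of $F\subseteq\Y$.
By the weighted Hall theorem \citep[Lemma~2.3]{feiluo}, $\nu$ has a self-coupling on joined pairs provided that $\nu(F)\le\nu(N(F))$ for all $F$.
Put $F_0=F\setminus N(F)$.
Since $N(F_0)\subseteq N(F)\setminus F$,
\[
  \nu(F)-\nu(N(F))\le\nu(F_0)-\nu(N(F_0)).
\]
We may assume that $F_0$ is nonempty.
Its error sets are nonempty and pairwise intersecting.
If they all have size at least two, then
\[
  \nu(F_0)\le\beta<q_y-\delta\le\nu(N(F_0)).
\]
Otherwise one of them is a singleton $\{i\}$.
Then all of them contain $i$, while $N(F_0)$ contains every $x$ with $x_i=y_i$.
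Hence $\nu(F_0)\le\eta<1-\eta-\delta\le\nu(N(F_0))$.
This verifies Hall's condition.

Restore the mass $\delta$ at $(y,y)$ to obtain a self-coupling of $q$.
Every joined pair satisfies $L(x,w)=L(x,y)+L(y,w)$.
The coupling therefore has value $2\ell_q(y)$ and is optimal by \eqref{eq:embedded}.
Applying \eqref{eq:cs} at $(y,y)$ gives $v_y\ge v_w+L(y,w)$ for every $w$ and every $v\in\Vopt(q)$.
\end{proof}

\section{The noise threshold of the best decoder}

\subsection{Collisions require coincident errors}

A collision involves two distributions.
We show that independent samples from them must often be wrong in the same coordinate.
For each coordinate this has probability of order at most $\eta^2$, which explains the square root.

\begin{theorem}[Decodability]
\label{thm:positive}
If $\eta<1/(2+\sqrt{2n})$, then some decoder tolerates $\eta$.
\end{theorem}

\begin{proof}
The hypothesis says that $2n\eta^2<(1-2\eta)^2$.
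Suppose that $v$ is optimal for $q\in\Q_\eta(y)$ and $q'\in\Q_\eta(y')$, where $y\ne y'$.
Take independent optimal pairs $(U,W)$ and $(U',W')$ for these distributions.
Use \eqref{eq:cs} to compare $W$ with $W'$ at $U$, and $W'$ with $W$ at $U'$.
On adding the two inequalities the scores cancel, and we obtain $\sum_iX_i\ge0$ almost surely, where
\[
  X_i=L_i(U_i,W_i)+L_i(U'_i,W'_i)-L_i(U_i,W'_i)-L_i(U'_i,W_i).
\]

Call $U_i$ or $W_i$ wrong if it differs from $y_i$, and call $U'_i$ or $W'_i$ wrong if it differs from $y'_i$.
Each is wrong with probability at most $\eta$.
Consider the events
\begin{align*}
  B_i&=\{U_i,W'_i\text{ both wrong}\}\cup\{U'_i,W_i\text{ both wrong}\},\\
  C_i&=\{U_i,U'_i\text{ both wrong}\}\cup\{W_i,W'_i\text{ both wrong}\},\\
  G_i&=\{\text{none of }U_i,W_i,U'_i,W'_i\text{ is wrong}\}.
\end{align*}
Independence of the two pairs gives $\Pr(B_i),\Pr(C_i)\le2\eta^2$ and $\Pr(G_i)\ge(1-2\eta)^2$.
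With $c_i=L_i(y_i,y'_i)$, we claim that
\begin{equation}
  X_i\le2c_i(\one_{C_i}-\one_{G_i})\qquad\text{outside }B_i.
  \label{eq:local}
\end{equation}
On $G_i$ we have $X_i=-2c_i$.
Outside $G_i$, if $U_i=W_i=y_i$ or $U'_i=W'_i=y'_i$, the triangle inequality gives $X_i\le0$.
In the remaining case each pair has a wrong entry.
Since $B_i$ fails, the wrong entries are then exactly $U_i,U'_i$ or exactly $W_i,W'_i$, so $C_i$ holds.
In the first of these cases,
\[
  X_i=\bigl[L_i(U_i,y_i)-L_i(U_i,y'_i)\bigr]+\bigl[L_i(U'_i,y'_i)-L_i(U'_i,y_i)\bigr]\le2c_i,
\]
and the second is symmetric.
This proves \eqref{eq:local}.

Let $\Omega$ be the event that no $B_j$ occurs.
Since $G_i$ and $B_i$ are disjoint,
$\Pr(G_i\cap\Omega)\ge(1-2\eta)^2-2(n-1)\eta^2$.
Consequently
\[
  0\le\E\Bigl[\one_\Omega\sum_iX_i\Bigr]\le2L(y,y')\bigl(2n\eta^2-(1-2\eta)^2\bigr)<0,
\]
a contradiction.
\end{proof}

\subsection{The round-robin obstruction}

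For an integer $k\ge3$, put
\[
  m=\lfloor k/2\rfloor,\qquad n_k=1+m(k-1).
\]

\begin{theorem}[Round-robin obstruction]
\label{thm:roundrobin}
No decoder tolerates $1/k$ if $n\ge n_k+2k-1$.
For unrestricted scores, the same holds whenever $n\ge n_k$.
\end{theorem}

\begin{proof}
The classical round-robin schedule partitions the edges of the complete graph $K_{2m}$ into $2m-1$ perfect matchings.
If $k$ is odd, add a parallel copy of one of them.
This gives a multigraph whose $m(k-1)$ edges are partitioned into perfect matchings $F_1,\dots,F_{k-1}$.
Identify these edges with the coordinates $2,\dots,n_k$.

Let $E_a$ be the set of edges at vertex $a$, and put $T_j=\{1\}\cup F_j$.
On the family consisting of $\varnothing$, the $E_a$ and the $T_j$, define
\[
  h(\varnothing)=r_1,\qquad h(E_a)=r(E_a)-r_1,\qquad h(T_j)=r(T_j)-r_1.
\]
Any two nonempty members intersect: two vertices are joined by an edge, every matching covers every vertex, and all $T_j$ contain coordinate $1$.
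Each such intersection has weight at least $r_1$, which is the feasibility condition for that pair.
Every nonempty member forms a tight pair with $\varnothing$.
Thus $h$ is feasible.
Distinct $T_j,T_l$ also form a tight pair, because they meet only in coordinate $1$.

Let $q'$ be uniform on the $k$ sets $\varnothing,T_1,\dots,T_{k-1}$.
It is tight by a cyclic shift.
Under $q'$, coordinate $1$ is absent with probability $1/k$ and each edge is present with probability $1/k$.
Hence $q'\in\Q_{1/k}(\{1\})$.

Let $q$ assign the masses
\[
  \frac12\ \text{ to }\varnothing,\qquad
  \frac{k-2}{4mk}\ \text{ to each }E_a,\qquad
  \frac1{k(k-1)}\ \text{ to each }T_j.
\]
(For $k=3$ the two sets $E_a$ coincide and their masses add.)
Pairing every nonempty member with $\varnothing$ shows that $q$ is tight.
Coordinate $1$ is present with probability $1/k$.
Each edge has two endpoints and lies in one matching, so it is present with probability
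\[
  \frac{k-2}{2mk}+\frac1{k(k-1)}\le\frac1k,
\]
where we used $2m\ge k-1$.
Hence $q\in\Q_{1/k}(\varnothing)$.

For unrestricted scores, Lemma~\ref{lem:certificate} now gives a collision.
In general, we first add tags to the at most $2m+k-1\le2k-1$ nonempty members.
Each of these members contains an edge, so it has mass at most $1/k$ under both distributions.
The tags therefore respect the noise bound, and the lemma applies again.
\end{proof}

\begin{corollary}[Threshold of the best decoder]
\label{cor:threshold}
For all alphabets, coordinate metrics and score spaces as above,
\[
  \sqrt{2n}-\frac52<\frac1{\edec}\le\sqrt{2n}+2.
\]
In particular, $\edec/\earg\sim\sqrt{n/2}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The right inequality is Theorem~\ref{thm:positive}.
For the left one, take $k=\lfloor\sqrt{2n}-3/2\rfloor$.
If $k\le2$, then $1/\edec\ge2\ge k$.
Otherwise $n_k+2k-1\le k(k+3)/2\le n$, and Theorem~\ref{thm:roundrobin} gives $1/\edec\ge k$.
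\end{proof}

\section{Exact thresholds for unrestricted scores}
\label{sec:exact}

In this section $\V=\R^{\Y}$.
Let
\[
  P=\{h\in\R^{\Y}:h(x)+h(z)\ge L(x,z)\text{ for all }x,z\in\Y\}.
\]
By \eqref{eq:ssvm}, $\frac12S_M(v,\cdot)\in P$ for every $v$, and $S_M(-h,\cdot)\le2h$ for every $h\in P$.
Hence $H(q)=2\min_{h\in P}\langle q,h\rangle$.
Moreover, if $v\in\Vopt(q)$ then $\frac12S_M(v,\cdot)$ attains this minimum, and if $h$ attains it then $-h\in\Vopt(q)$.

Since $P$ lies in the nonnegative orthant, each of its nonempty faces contains a vertex.
If $q$ and $q'$ share an optimal score, their optimal faces in $P$ intersect, so they also share an optimal vertex.

\subsection{Round robins are extremal for the Hamming cube}

\begin{theorem}[Exact Hamming thresholds]
\label{thm:exact}
Let $k\ge3$, and let $L$ be the Hamming distance on $\{0,1\}^{n_k}$.
With unrestricted scores, some decoder tolerates $\eta$ if and only if $\eta<1/k$.
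\end{theorem}

\begin{proof}
Theorem~\ref{thm:roundrobin} gives necessity.
For sufficiency, let $\eta<1/k$, and suppose that a vertex $h$ of $P$ is optimal for $q\in\Q_\eta(y)$ and $q'\in\Q_\eta(y')$, where $y\ne y'$.

A standard argument shows that $h$ is integer-valued.
Consider the graph of tight pairs on $\Y$, with loops allowed.
No component is bipartite, since otherwise $h$ could be perturbed in opposite directions on its two sides.
So every output $x$ lies on a closed walk of odd length.
The alternating sum of the tight equations along this walk expresses $2h(x)$ as a signed sum of the distances traveled.
This sum is even, because every closed tour in the cube has even length.

Since $L(y,\cdot)\in P$, optimality gives
\begin{equation}
  \langle q,h\rangle\le\ell_q(y).
  \label{eq:hopt}
\end{equation}
Averaging the constraints of $P$ and using \eqref{eq:center}, we get
\[
  h(x)\ge\ell_q(x)-\langle q,h\rangle\ge(1-2\eta)L(x,y).
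\]
Let $x\ne y$.
As $2m\eta<1$, the integer $m(L(x,y)-h(x))$ is less than $L(x,y)$, and hence at most $L(x,y)-1$.
With $\theta=1-1/m\ge0$, this reads
\begin{equation}
  h(x)\ge1+\theta\bigl(L(x,y)-1\bigr)\qquad(x\ne y).
  \label{eq:rounded}
\end{equation}
The same bound holds with $y'$ in place of $y$.

By symmetry, assume that $y=\varnothing$ and $y'=\{1\}\cup D$ with $1\notin D$.
Put $s(x)=\sum_{i\ge2}x_i$.
Apply \eqref{eq:rounded} at $y$ when $x_1=1$, and at $y'$ when $x_1=0$.
The two cases combine to give
\[
  h(x)\ge1+\theta s(x)+\theta\sum_{i\in D}(1-x_1)(1-2x_i).
\]
Each summand over $D$ is at least $1-x_1-2x_i$, so its mean under $q$ is at least $1-3\eta>0$.
Subtract $L(x,y)=x_1+s(x)$ and average under $q$:
\[
  \langle q,h\rangle-\ell_q(y)\ge1-\eta-\frac{(n_k-1)\eta}{m}=1-k\eta>0.
\]
This contradicts \eqref{eq:hopt}.
\end{proof}

On the cube $\{0,1\}^3$ studied in \citep{feiluo}, both thresholds therefore equal $1/3$.
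On $\{0,1\}^7$ they are $1/7$ and $1/4$, and on $\{0,1\}^{19}$ they are $1/19$ and $1/7$.

\subsection{Full support does not help}

For tree metrics, argmax fails only on the boundary of the simplex \citep{feiluo}.
For sums of coordinate metrics, the whole gap between the two thresholds persists in the interior.

\begin{proposition}[Interior thresholds]
\label{prop:interior}
With unrestricted scores and arbitrary coordinate metrics, $\earg$ and $\edec$ are unchanged if only full-support distributions are considered.
\end{proposition}

\begin{proof}
The restriction cannot lower either threshold.
It suffices to produce full-support counterexamples with arbitrarily little extra noise.

The weight vectors for which a given vertex $h$ of $P$ is optimal form a full-dimensional convex cone.
This cone lies in the nonnegative orthant because $P$ is closed upward, so it contains a full-support distribution $q^\circ$.
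If $h$ is optimal for $q$, then $-h$ is an optimal score for $(1-\varepsilon)q+\varepsilon q^\circ$, whose noise level exceeds that of $q$ by at most $\varepsilon$.
Applying this to a common optimal vertex of two colliding distributions settles $\edec$.

For $\earg$, add the set $[n]$ to the singleton family of Theorem~\ref{thm:argmax}, and give it the value $r([n])-2r_1$.
Feasibility is preserved, and $[n]$ forms a tight pair with $\{1\}$.
Let $q$ put mass $1-2\varepsilon$ uniformly on the singletons, and a further $\varepsilon$ on each of $[n]$ and $\{1\}$.
Then $q\in\Q_{1/n+2\varepsilon}(\varnothing)$.
By Lemma~\ref{lem:certificate}, an optimal coupling for $q$ charges $([n],\{1\})$.
So \eqref{eq:cs} gives $v_{\{1\}}\ge v_\varnothing+r_1$ for every $v\in\Vopt(q)$.
In particular, this holds for $v=-h$ with $h$ an optimal vertex for $q$, and the preceding perturbation applies.
\end{proof}

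\section{Excess risk beyond the thresholds}

From now on, $L$ is the Hamming distance on $\{0,1\}^n$, and $\V$ is again any score space containing the pairwise functions.
We call $\ell_q(z)-\min_y\ell_q(y)$ the \emph{excess risk} of $z$, and take its expectation when the decoder is randomized.

\subsection{An explicit decoder}

Extend $L$ bilinearly to distributions.
Given $v$, choose a distribution $p$ on $\Y$ that maximizes
\begin{equation}
  \langle v,p\rangle+\tfrac12L(p,p)=\langle v,p\rangle+\sum_i\mu_i(1-\mu_i),
  \qquad\text{where }\mu=\sum_xp_x\,x,
  \label{eq:sparsemap}
\end{equation}
and let $\mu(v)\in[0,1]^n$ be its mean.
This concave program is SparseMAP inference \citep{niculae}, with the regularizer dictated by the loss.
A Frank--Wolfe step for it maximizes $v_w+L(p,w)$ over $w$, which is loss-augmented inference with the fractional label $\mu$.

\begin{lemma}[The SSVM loss dominates a squared error]
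\label{lem:brier}
For all scores $v$ and outputs $x$,
\[
  S_M(v,x)\ge2\|x-\mu(v)\|_2^2.
\]
\end{lemma}

\begin{proof}
The derivative of \eqref{eq:sparsemap} at its maximizer $p$, in the direction of the point mass at $x$, is nonpositive.
That is, $\langle v,p\rangle-v_x\ge L(x,p)-L(p,p)$.
Bounding the maximum in \eqref{eq:ssvm} from below by an average under $p$ gives
\[
  S_M(v,x)\ge L(x,p)+\langle v,p\rangle-v_x\ge2L(x,p)-L(p,p).
\]
Coordinate $i$ contributes $2|x_i-\mu_i|-2\mu_i(1-\mu_i)=2(x_i-\mu_i)^2$ to the right-hand side.
\end{proof}

We decode by rounding $\mu(v)$.
Let $\varphi_\eta(t)$ be the value of $\frac12+\frac{2t-1}{1-2\eta}$ clipped to $[0,1]$.

\begin{theorem}[Guarantees for rounding]
\label{thm:decoder}
Let $q\in\Q_\eta(y)$ and $v\in\V$, and put $\Delta=R_q(v)-H(q)$ and $\mu=\mu(v)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
  \item Rounding each $\mu_i$ to a nearest bit gives an output that differs from $y$ in at most $(4n\eta^2+2\Delta)/(1-2\eta)^2$ coordinates.
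  This single decoder therefore tolerates every $\eta<1/(2+2\sqrt n)$.
  \item Setting bit $i$ to one with probability $\varphi_\eta(\mu_i)$ gives excess risk at most $(2n\eta^2+\Delta)/(1-2\eta)$.
  \item Setting bit $i$ to one with probability $\mu_i$ gives excess risk at most $n/4+\Delta/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y\sim q$, $\varepsilon_i=\Pr(Y_i\ne y_i)\le\eta$, and $d_i=|\mu_i-y_i|$.
Then $\E(Y_i-\mu_i)^2=d_i^2-2\varepsilon_id_i+\varepsilon_i$.
By \eqref{eq:embedded}, $R_q(v)\le2\sum_i\varepsilon_i+\Delta$.
Lemma~\ref{lem:brier} therefore yields
\begin{equation}
  \sum_i(d_i^2-2\varepsilon_id_i)\le\Delta/2.
  \label{eq:budget}
\end{equation}

For (i), inequality \eqref{eq:budget} gives $\sum_i(d_i-\varepsilon_i)^2\le n\eta^2+\Delta/2$.
An incorrectly rounded coordinate has $d_i\ge1/2$, and so contributes at least $(1-2\eta)^2/4$ to this sum.

For (ii), the symmetry $\varphi_\eta(1-t)=1-\varphi_\eta(t)$ shows that the excess risk equals $\sum_i(1-2\varepsilon_i)\varphi_\eta(d_i)$.
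By \eqref{eq:budget}, it suffices to prove that
\[
  (1-2\varepsilon)\varphi_\eta(d)\le\frac{2(d^2-2\varepsilon d+\eta^2)}{1-2\eta}
  \qquad(0\le\varepsilon\le\eta,\ \ 0\le d\le1).
\]
At $\varepsilon=\eta$ this says that $\varphi_\eta(d)\le2(d-\eta)^2/(1-2\eta)^2$.
It holds because the line defining $\varphi_\eta$ is the tangent to this nonnegative parabola at $d=1/2$.
As $\varepsilon$ decreases, the left side grows at rate $2\varphi_\eta(d)$ and the right side at rate at least $4d$.
Since $\varphi_\eta(d)\le2d$, the inequality persists.

For (iii), the excess risk is
\[
  \sum_i(1-2\varepsilon_i)d_i=\sum_i(d_i^2-2\varepsilon_id_i)+\sum_id_i(1-d_i)\le\frac\Delta2+\frac n4.\qedhere
\]
\end{proof}

These bounds are affine in $\Delta$, so they can be averaged over inputs to give bounds in terms of the global surrogate regret.

\subsection{The exact asymptotic cost of argmax}

Consider all $q\in\bigcup_y\Q_\eta(y)$ and all $v\in\Vopt(q)$.
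Let $\mathcal E_{\mathrm{arg}}(n,\eta)$ be the worst-case excess risk of argmax, under any fixed tie-breaking rule.
Let $\mathcal E_{\mathrm{dec}}(n,\eta)$ be the infimum of the worst-case excess risk over all randomized decoders.

\begin{theorem}[Limiting excess risks]
\label{thm:curve}
For every $0<\eta<1/2$ and every sequence of score spaces containing the pairwise functions,
\[
  \lim_{n\to\infty}\frac{\mathcal E_{\mathrm{arg}}(n,\eta)}n=\min\Bigl\{\eta,\frac13\Bigr\},
  \qquad
  \lim_{n\to\infty}\frac{\mathcal E_{\mathrm{dec}}(n,\eta)}n=\min\Bigl\{\frac{2\eta^2}{1-2\eta},\frac14\Bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bound on $\mathcal E_{\mathrm{dec}}$ is Theorem~\ref{thm:decoder}(ii)--(iii) with $\Delta=0$.
For argmax, let $z$ maximize an optimal score $v$.
Then $L(z,x)\le S_M(v,x)$ for all $x$, so \eqref{eq:embedded} bounds the excess risk of $z$ by $\ell_q(y)\le n\eta$.
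The excess risk of any output is also at most $n-2\ell_q(y)$.
Together these bounds give $n\min\{\eta,1/3\}$.

Both excess risks are nondecreasing in $\eta$, and the claimed limits are continuous.
It therefore suffices to prove the lower bounds for rational $\eta=a/k$, with $\eta\le1/3$ for argmax and $\eta\le1/4$ for general decoders.
For $t\in\Z_k$, let $J_t=\{t,\dots,t+a-1\}\subseteq\Z_k$, so that $J_t\cap J_{t+a}=\varnothing$.
Each family below has a number of members independent of $n$, and each member has probability at most $1/k\le\eta$.
We can thus add tags on $O(1)$ further coordinates without violating the noise bound.
Any coordinates left over are set to zero.

\emph{Argmax.}
Use the coordinates $\Z_k\times[T]$, where $kT=n-O(1)$.
Let $T'$ be the largest integer with $(k-2a)T'<aT$.
For large $n$ we have $1\le T'<T$, because $a\le k-2a$.
Define
\[
  A_t=J_t\times[T],\qquad X=\Z_k\times[T'],\qquad h(A_t)=aT,\qquad h(X)=(k-2a)T'.
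\]
Then $L(X,A_t)=h(X)+h(A_t)$, and $L(A_t,A_{t'})\le2aT$ with equality for $t'=t+a$.
So $h$ is feasible, and the uniform distribution on the $A_t$ is tight and lies in $\Q_\eta(\varnothing)$.
Adding tags raises every value of $h$ by one.
Lemma~\ref{lem:certificate} therefore gives an optimal score whose unique maximizer is the tagged $X$.
By \eqref{eq:center}, its excess risk is at least
\[
  (1-2\eta)kT'=(k-2a)T'\ge aT-k=\eta n-O(1).
\]

\emph{General decoders.}
Fix an integer $K\ge2$, and put $\alpha=4\eta^2/(1-2\eta)^2\le1$.
Draw a random \emph{type} $(\sigma,s)$ as follows.
With probability $\alpha$, the vector $\sigma$ is uniform on $\{0,1\}^K$, and otherwise it is zero.
Independently, $s$ is uniform on $\Z_k^K$.
All these probabilities are rational, so we can assign types to $n'=n-O(1)$ coordinates in exactly these proportions.

For $j\in[K]$ and $t\in\Z_k$, define outputs $y^j$ and $A_{j,t}$ whose bits at a coordinate of type $(\sigma,s)$ are, respectively,
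\[
  \sigma_j\qquad\text{and}\qquad\sigma_j+\one[s_j\in J_t]\pmod2.
\]
The uniform distribution $q^j$ on $\{A_{j,t}:t\in\Z_k\}$ lies in $\Q_\eta(y^j)$.
For fixed $j$, we have $L(A_{j,t},A_{j,t'})\le2\eta n'$, with equality for $t'=t+a$.
For $j\ne l$, the choice of $\alpha$ gives
\[
  L(A_{j,t},A_{l,t'})=\Bigl(\frac\alpha2+2(1-\alpha)\eta(1-\eta)\Bigr)n'=2\eta n'.
\]
Hence the constant function $h=\eta n'$ is feasible, and every $q^j$ is tight.
After tags are added, Lemma~\ref{lem:certificate} gives one score that is optimal for all $K$ distributions.

Let $z$ be any output decoded from this score.
At a coordinate of type $(\sigma,s)$, it disagrees with at least a fraction $\frac12-|\bar\sigma-\frac12|$ of the centers $y^j$, where $\bar\sigma=K^{-1}\sum_j\sigma_j$.
For uniform $\sigma$, we have $\E|\bar\sigma-\frac12|\le1/(2\sqrt K)$.
By \eqref{eq:center}, the excess risk of $z$ under $q^j$, averaged over $j$, is at least
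\[
  (1-2\eta)\,\frac{\alpha n'}2\Bigl(1-\frac1{\sqrt K}\Bigr)
  =\frac{2\eta^2n'}{1-2\eta}\Bigl(1-\frac1{\sqrt K}\Bigr).
\]
The bound holds for every $z$, and hence for a random $z$.
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Discussion}

For sums of coordinate metrics, the decoder gap identified by Fei and Luo widens as the number of coordinates grows.
For $1/n\le\eta<1/(2+\sqrt{2n})$, every optimal score determines the Bayes output, although argmax can miss it.
Above $\edec$, the surrogate itself loses information.
Even there, a better decoder reduces the worst-case excess Hamming risk from linear to quadratic in the noise level.

These failures need both interactions in the scores and dependence in the noise.
With purely additive scores, the loss splits over coordinates, and the dominant-label theorem applies to each of them for all $\eta<1/2$.
With independent coordinates, each coordinate has a self-coupling in which the two copies are never both wrong.
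The product of these couplings charges $(y,y)$, so the last step of the proof of Theorem~\ref{thm:argmax} again applies for all $\eta<1/2$.

Two problems are left open.
The exact Hamming threshold between consecutive dimensions $n_k$ is unknown.
We also do not know a decoder as simple as rounding \eqref{eq:sparsemap} that tolerates noise of order $n^{-1/2}$ uniformly over all coordinate metrics, although Theorem~\ref{thm:positive} shows that some decoder does.

\end{document}
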